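# Mechanism Design for the Efficient Elicitation of Costly Estimates: A Chernoff Threshold for Aperiodic Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how a centre can buy a probabilistic estimate of specified precision from risk neutral agents whose costs and capacities are private and whose effort is hidden. Papakonstantinou, Rogers, Gerding and Jennings (2011) gave truthful mechanisms for Gaussian estimates and convex costs that do not cross. Their multiple agent mechanisms are inefficient, and they left the discrete case open.

We assume a common prior, conditionally independent and identically distributed observations that never rule out an outcome, and sample sizes fixed before observing. Marginal costs lie in a known range whose endpoints have ratio $H$, and are otherwise arbitrary. Let $C$ be the multivariate Chernoff information of one observation. We give a dominant strategy, individually rational two-stage mechanism which, given enough total capacity, buys at most $\lfloor \ln H/C\rfloor$ observations more than required, at the least cost for that total. In particular, it is exactly efficient if $H<e^C$.

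For finitely many outcomes, we prove a converse that covers all incentive compatible two-stage mechanisms, including randomised ones with unlimited penalties. If the model is aperiodic, the required sample is large and $\ln H/C$ is not an integer, then our bound is exactly optimal. Without these three conditions, it is asymptotically optimal as $H\to\infty$. Finally, for discrete and Gaussian estimates, we dispense with knowledge of the outcome. When $H<e^C$, the cheapest allocation that leaves each agent enough observations to be scored against is then implemented in Nash equilibrium, provided that one exists.

**Key words:** Mechanism Design, Scoring Rules, Peer Prediction, Chernoff Information

## 1. Introduction

Reputation systems, sensor networks and labelling services all rely on estimates produced by self-interested parties. A buyer in such a system typically needs an estimate backed by a certain amount of evidence. However, it can see neither how much evidence a supplier gathered nor what this cost. It must therefore find the cheapest suppliers, induce them to do the work, and persuade them to disclose the result.

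Strictly proper scoring rules address the last of these tasks, and scaling them addresses the second when costs are known (Miller et al., 2005). Papakonstantinou et al. (2011) added an auction to deal with unknown costs. Their mechanisms are incentive compatible and individually rational, even when precisions are limited and the outcome is never observed. However, they require Gaussian estimates and convex costs, and neither the cost functions nor their derivatives may cross. When several agents are needed, the allocation is inefficient and may miss the required precision. The authors close by asking whether such mechanisms exist for discrete distributions.

A small example shows what is possible. Suppose that a service is equally likely to be sound or faulty. A probe gives the right answer with probability $0.81$, gives the wrong answer with probability $0.01$, and is otherwise inconclusive. An agent that assigns probability $\widehat p$ to the actual outcome receives the score

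$$S=-\sqrt{(1-\widehat p)/\widehat p}.$$

This rule is strictly proper, and the expected score after $n$ probes is exactly $-(0.36)^n$. Hence each probe is worth $25/9$ times as much as the next. If every probe costs between 1 and 2, the centre can scale the score so that the hundredth probe is worth more than 2 and the following one is worth less than 1. An agent with enough capacity then makes exactly one hundred probes, whatever its cost function.

Now suppose that a probe may cost anything between 1 and 3. This rule no longer works, and one might look for a better one. We show that, for large samples, the search must fail, because no two-stage mechanism is both efficient and incentive compatible. The number $25/9$ is $e^C$, where $C$ is the Chernoff information of a probe.

In more detail, let $H$ be the ratio of the largest to the smallest possible marginal cost. Within the model of Section 2, we make the following contributions:

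- We give a dominant strategy, individually rational mechanism for general observation distributions, private capacities, and costs that may cross and need not be convex. Whenever the required sample size is attainable, the mechanism reaches it, exceeds it by at most $\lfloor\ln H/C\rfloor$, and divides the work at least cost (Theorems 1 and 2).
- For finitely many outcomes, we show that no two-stage mechanism has a smaller worst case overshoot, provided that the model is aperiodic, the sample is large and $\ln H/C$ is not an integer. Without these provisos, the optimal overshoot is $(1+o(1))\ln H/C$ (Theorems 3 and 4). Aperiodicity holds for almost every finite model with more possible observations than outcomes.
- For discrete and Gaussian estimates, we extend the mechanism to a centre that never learns the outcome. The solution concept becomes Nash equilibrium, and each agent's share is subject to a quota, which must not bind if $H\ge e^C$ (Theorem 5). This answers the question above within our model.

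Section 2 states the problem and Section 3 presents the scoring rules. Section 4 analyses the basic mechanism, and Section 5 proves its optimality. Section 6 removes the need for the outcome. We review related work in Section 7 and conclude in Section 8.

## 2. The Elicitation Problem

A centre wishes to estimate an outcome $x_0\in X$ drawn from a common prior $\pi$. Given $x_0=x$, all observations are independent, with a known density $p_x(s)>0$ on a space $\Omega$. Integrals over a countable $\Omega$ are sums. For a list $z\in\Omega^n$ we put $p_x(z)=\prod_j p_x(z_j)$.

An *estimate* is a posterior distribution, represented by its density $f$ with respect to $\pi$. Estimates from different agents are fused by multiplying these densities and normalising. The centre requires a fused estimate based on at least $n_0\ge1$ observations. We call the model *discrete* if $2\le|X|<\infty$, the prior has full support, and the distributions $p_x$ are distinct. The observations themselves may still be continuous.

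There are $N\ge2$ risk neutral agents. Agent $i$ has a private capacity $\kappa_i\in\{0,1,\dots,\infty\}$ and a private cost function with $c_i(0)=0$ and

$$c_-\le c_i(n)-c_i(n-1)\le c_+\qquad(1\le n\le\kappa_i).$$

We set $c_i(n)=\infty$ for $n>\kappa_i$. The centre knows only the bounds $0<c_-<c_+$, and we write $H=c_+/c_-$.

A *two-stage mechanism* operates as follows. First, the agents bid cost functions of this form. The centre chooses an allocation $a=(a_1,\dots,a_N)$, possibly at random, and tells each agent its assignment. We write $|a|=\sum_i a_i$. Second, each agent privately commits to a number of observations and makes them, and the agents report simultaneously. Payments may depend on all bids and reports, on the centre's randomisation and, until Section 6, on $x_0$. They may be negative. We require only that an agent's expected payment is finite, given its assignment, its report and the outcome.

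An agent is *honest* if it bids its true costs, makes $a_i$ observations and reports its true estimate. A mechanism is *incentive compatible* if honesty is a Nash equilibrium for every profile of costs. It is *individually rational* if honest agents have non-negative expected utility.

Finally, a mechanism has *overshoot at most $k$* if, whenever the agents are honest and $\sum_i\kappa_i\ge n_0$, the following hold with probability one:

1. $n_0\le|a|\le n_0+k$.
2. No allocation with the same total has a lower cost.

Overshoot zero means that the mechanism is *efficient*.

## 3. Strictly Proper Scoring Rules with Geometric Returns

### 3.1. Background

A *baseline* is a probability distribution $\nu$ on $X$ that has a positive density $v$ with respect to $\pi$, and for which $x\mapsto\ln p_x(s)$ is $\nu$-integrable for almost every $s$. The Hellinger transform and the multivariate Chernoff information are

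$$\rho(\nu)=\int_\Omega\exp\left(\int\ln p_x(s)\,d\nu(x)\right)ds,\qquad C=\sup_\nu\,\bigl(-\ln\rho(\nu)\bigr).$$

In a discrete model $\rho$ extends continuously to the closed simplex, by dominated convergence. Hence

$$e^{-C}=\min_\nu\int_\Omega\prod_x p_x(s)^{\nu(x)}\,ds,$$

and $0<C<\infty$. With infinitely many outcomes, $C$ can be infinite. For example, consider tosses of a coin whose bias has a beta prior. The baseline $\mathrm{Beta}(\varepsilon,\varepsilon)$ gives $\rho=2\exp(\int\ln x\,d\nu)$, which tends to zero with $\varepsilon$.

For a positive reported density $\widehat f$ whose logarithm is $\nu$-integrable, define

$$S(x;\widehat f)=-\frac{v(x)}{\widehat f(x)}\exp\left(\int\ln\widehat f\,d\nu\right).\tag{1}$$

This is a limiting member of the weighted pseudospherical family of Jose et al. (2008). We use it because of the following property.

**Lemma 1.** *Rule (1) is strictly proper. An agent that makes $n\ge0$ observations and reports truthfully has expected score $-\rho(\nu)^n$.*

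*Proof.* If the agent's belief is $f$, then Jensen's inequality bounds its expected score by

$$-\exp\left(\int\ln\widehat f\,d\nu\right)\int\frac{f}{\widehat f}\,d\nu\le-\exp\left(\int\ln f\,d\nu\right).$$

Equality holds only if $f/\widehat f$ is almost surely constant, that is, if $\widehat f=f$. The list $z$ has density $\bar p(z)=\int p_x(z)\,d\pi(x)$ and yields the belief $f(x)=p_x(z)/\bar p(z)$. On averaging over $z$, the factor $\bar p(z)$ cancels. What remains is $-\int\exp(\int\ln p_x(z)\,d\nu)\,dz=-\rho(\nu)^n$. $\square$

### 3.2. Gaussian Estimates

In the model of Papakonstantinou et al. (2011), $n$ observations of precision $\theta_1$ give a belief $\mathcal N(x',1/\theta)$ with $\theta=n\theta_1$. This corresponds to a flat prior, so we treat it directly. For $\lambda>0$, let

$$S(x;\widehat x,\widehat\theta)=-e^{-\lambda^2\widehat\theta}\cosh\bigl(\lambda\widehat\theta(x-\widehat x)\bigr).\tag{2}$$

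The expected score is

$$-\cosh\bigl(\lambda\widehat\theta(x'-\widehat x)\bigr)\exp\left(-\lambda^2\widehat\theta+\frac{\lambda^2\widehat\theta^2}{2\theta}\right).$$

It is uniquely maximised by the truth, where it equals $-e^{-\lambda^2\theta/2}$. An agent with $\theta=0$ obtains $-1$ by reporting $\widehat\theta=0$, and $-\infty$ otherwise. Thus the conclusion of Lemma 1 holds with $\rho=e^{-\lambda^2\theta_1/2}$. Since this can be arbitrarily small, we put $C=\infty$ for the Gaussian model.

## 4. A Mechanism for Dealing with Crossing and Non-Convex Costs

### 4.1. The Mechanism

Fix an integer $k\ge0$ with $H<e^{(k+1)C}$. Choose a rule from Section 3 for which $H<\rho^{-(k+1)}$. We can then choose $\alpha>0$ such that

$$\alpha(1-\rho)\rho^{n_0-1}>c_+\qquad\text{and}\qquad\alpha(1-\rho)\rho^{n_0+k}<c_-.\tag{3}$$

The centre runs a Vickrey–Clarke–Groves (VCG) auction as if $n$ observations left it with a loss of $\alpha\rho^n$. This loss factorises over the agents, so each agent's effect on it can be reproduced by a scaled score.

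---

**Mechanism 1.** The mechanism for an observed outcome.

1. **First Stage**

   1.1 Each agent $i$ bids a cost function $\widehat c_i$.

   1.2 The centre chooses an allocation $a$ that minimises $\widehat\Phi(a)=\alpha\rho^{|a|}+\sum_j\widehat c_j(a_j)$.

   1.3 For each $i$, it computes $\widehat\Phi_{-i}=\min\{\widehat\Phi(b):b_i=0\}$.

2. **Second Stage**

   2.1 Each agent with $a_i>0$ is asked for an estimate based on $a_i$ observations. The others are paid nothing.

   2.2 An agent that reports $\widehat f_i$ is paid $\alpha_iS(x_0;\widehat f_i)+\beta_i$, where
   $$\alpha_i=\alpha\rho^{|a|-a_i},\qquad\beta_i=\widehat\Phi_{-i}-\sum_{j\ne i}\widehat c_j(a_j).$$

---

### 4.2. Economic Properties of the Mechanism

We establish two groups of properties:

1. Honesty is a dominant strategy and gives non-negative expected utility.
2. The overshoot is at most $k$, and for $k=0$ the expected payments are those of VCG.

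**Theorem 1.** *In Mechanism 1, honesty is a weakly dominant strategy and is individually rational.*

*Proof.* Fix the bids of the agents other than $i$. Let $\Phi$ be the objective formed from those bids and the true $c_i$, and let $\Phi^*$ be its minimum. The number $\widehat\Phi_{-i}$ does not depend on the bid of agent $i$, and it is at least $\Phi^*$.

Suppose that agent $i$'s bid leads to an allocation with $a_i>0$, and that it then makes $n$ observations. By Lemma 1, its expected utility is at most

$$\beta_i-\alpha_i\rho^n-c_i(n)=\widehat\Phi_{-i}-\Phi(n,a_{-i})\le\widehat\Phi_{-i}-\Phi^*.\tag{4}$$

A bid that leads to $a_i=0$ yields at most zero, and so obeys the same bound. Honesty attains the bound. This is immediate if $a_i>0$, while if $a_i=0$ then $\widehat\Phi_{-i}=\Phi^*$. $\square$

**Theorem 2.** *If $H<e^{(k+1)C}$, then Mechanism 1 has overshoot at most $k$. If $k=0$ and the other agents can supply $n_0$ observations, then agent $i$'s expected payment is its VCG payment for the procurement of $n_0$ verifiable observations.*

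*Proof.* Suppose that $|a|<n_0\le\sum_i\kappa_i$. Some agent has spare capacity, and assigning it one more observation costs at most $c_+$. By (3), this reduces $\alpha\rho^{|a|}$ by more than $c_+$. Suppose instead that $|a|>n_0+k$. Removing an observation saves at least $c_-$ and increases $\alpha\rho^{|a|}$ by less than $c_-$. In neither case is $a$ a minimiser. Furthermore, a minimiser must be a cheapest allocation with its total.

Under the conditions of the second statement, the minimisers in steps 1.2 and 1.3 both have total $n_0$. The terms $\alpha\rho^{n_0}$ therefore cancel from the expected payment. This leaves the least cost of $n_0$ observations without agent $i$, minus $\sum_{j\ne i}c_j(a_j)$. $\square$

### 4.3. Discussion

Corollary 1 of Papakonstantinou et al. (2011) states that incentive compatibility fails when costs cross. Theorem 1 shows that this obstacle can be avoided by changing the payment rule. We do assume known bounds on marginal costs, which they do not, but Mechanism 1 uses them only to control the total.

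For comparison, take unlimited capacities and linear costs whose two lowest slopes are $c_1\le c_2$. Their logarithmic rule overproduces by a factor $c_2/c_1$ and pays $1+\ln(c_2/c_1)$ times the second price. Mechanism 1 with $k=0$ obtains exactly the required sample and pays the second price in expectation. In the Gaussian model with whole observations, $k=0$ is available for every $H$.

## 5. Analysis of the Minimum Overshoot

We now ask whether another mechanism could do better. Throughout this section the model is discrete. The main difficulty is that the centre may tailor its payments to the bids and to $n_0$. We therefore need bounds on the value of an observation that are uniform over all payment rules.

Fix $x_1\in X$, and let

$$\Lambda(z)=\bigl(\ln(p_x(z)/p_{x_1}(z))\bigr)_{x\in X}\in\mathbb R^X.$$

Let $T$ be the law of $\Lambda(s)$ when $s$ has density $p_{x_1}$. Products of measures on $\mathbb R^X$ denote convolutions, $1$ denotes the unit mass at the origin, and $\|\cdot\|$ is the maximum norm.

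We call the model *aperiodic* if, for every $\eta>0$, there are an integer $r\ge1$ and a ball of radius $\eta$ that has positive mass under both $T^r$ and $T^{r+1}$. In words, two consecutive sample sizes can lead to almost the same belief.

**Lemma 2.** *A discrete model is aperiodic if $0$ lies in the support of $T$. If $|X|<|\Omega|<\infty$, then Lebesgue almost every model is aperiodic.*

*Proof.* In the first case, take $r=1$ and a ball centred at $0$.

In the second case, fix $s_0\in\Omega$. The numbers $\ln(p_x(s)/p_x(s_0))$ with $s\ne s_0$ are smooth coordinates on the set of models. The family of vectors $\Lambda(s)-\Lambda(s_0)$ in the space $\{w:w_{x_1}=0\}$ is a surjective linear function of these coordinates. This space has dimension $|X|-1$, and there are at least $|X|$ vectors. By Kronecker's theorem, they generate a dense subgroup for almost every model.

Thus $\Lambda(s_0)$ is within $\eta$ of $\Lambda(z)-\Lambda(z')$ for two lists $z,z'$ of some common length $r\ge1$. The lists $z$ and $(z',s_0)$ then provide the required ball. $\square$

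### 5.1. The Value of One More Observation

A *contract* is a non-empty set $\mathcal P\subseteq\mathbb R^X$. Each element $t$ lists the expected payments for one report under the various outcomes. For $L\in(0,\infty)^X$, put

$$G(L)=\sup_{t\in\mathcal P}\sum_x\pi(x)L(x)t(x),\qquad G_n(L)=\int_{\Omega^n}G\bigl(L\,p(z)\bigr)\,dz.$$

Here $p(z)=(p_x(z))_x$, $G_0=G$, and operations on vectors are coordinatewise. With $n$ observations, the supremum of the expected payment over reporting strategies is $V(n)=G_n(\mathbf 1)$. We write

$$u(n)=V(n+1)-V(n).$$

We say that $q$ is *optimal at unit cost $c>0$* if $V(n)-cn$ has a finite maximum at $n=q$. In that case $V$ is finite and

$$u(q)+\dots+u(q+n)\le(n+1)c\qquad(n\ge0).\tag{5}$$

We consider only contracts for which $V$ is finite. Subtracting a fixed element of $\mathcal P$ from every element shifts $V$ by a constant, so in this subsection we may assume that $G\ge0$. Each $G_n$ is convex and positively homogeneous, and $G_{n+1}\ge G_n$ because an observation can be ignored.

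Each $G_n$ is also finite. Indeed, $\int_{\Omega^j}G_n(p(z))\,dz=V(n+j)$, so $G_n(p(z))$ is finite for almost every list $z$. By the law of large numbers, the direction of $p(z)$ approaches the axis of the true outcome as the list grows. Every positive vector is therefore a non-negative combination of vectors at which $G_n$ is finite.

We now pass to logarithmic coordinates. Define

$$D(y)=G_1(e^y)-G(e^y)\ge0,\qquad Q_n=1+T+\dots+T^n.$$

A finite non-negative measure $M$ acts on non-negative functions by $MD(y)=\int D(y+w)\,dM(w)$. These operators commute and preserve inequalities. By homogeneity,

$$T^nD(y)=G_{n+1}(e^y)-G_n(e^y),\qquad u(n)=T^nD(0).$$

The idea behind the next three lemmas is that further observations can be used to cancel the effect of earlier ones. Call $h:X\to(0,1)$ an *$n$-coin* if $h(x)=\int\phi(z)p_x(z)\,dz$ for some $\phi:\Omega^n\to[0,1]$. Such a coin can be tossed using $n$ observations, and heads multiplies the likelihood by $h$. A product of $j$ such functions is a $jn$-coin.

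**Lemma 3.** *The following hold, with $n$ in (i) and $n_1$ in (iii) independent of the contract.*

*(i) For each $\gamma\in(0,1/2]$, there is an $n$ such that every function with values in $[\gamma,1-\gamma]$ is an $n$-coin.*

*(ii) If $h$ is an $n$-coin, then $D(y+\ln h)\le Q_nD(y)$ for all $y$.*

*(iii) There is an $n_1$ such that $D(y+w)\le(1+\varepsilon Q_{n_1})D(y)$ whenever $0<\varepsilon\le1$ and $\|w\|\le\varepsilon/16$.*

*Proof.* (i) Let $\widehat x(z)$ be a maximum likelihood estimate from $n$ observations. Let $\Pi_n(x,x')$ be the probability that it equals $x'$ when the outcome is $x$. This matrix tends to the identity. For large $n$, therefore, $\Pi_n^{-1}$ maps $[\gamma,1-\gamma]^X$ into $[0,1]^X$. Take $\phi(z)=(\Pi_n^{-1}h)(\widehat x(z))$.

(ii) Put $L=e^y$, and split the integral $G_{n+1}(L)=\int G_1(Lp(z))\,dz$ with weights $\phi$ and $1-\phi$. Convexity and homogeneity give

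$$G_{n+1}(L)\ge G_1(Lh)+G_1(L(1-h))\ge G_1(Lh)+G(L(1-h)).\tag{6}$$

Subtracting $G(L)\le G(Lh)+G(L(1-h))$ proves the claim.

(iii) Let $n_1$ be given by (i) for $\gamma=1/4$. Since $\|e^w-\mathbf 1\|\le\varepsilon/8$, we can write

$$(1-\varepsilon/4)e^w=1-\varepsilon/2+(\varepsilon/2)h,$$

where $h$ takes values in $[1/4,3/4]$. For $L'=(1-\varepsilon/4)e^wL$, we then have

$$G_1(L')\le(1-\tfrac\varepsilon2)G_1(L)+\tfrac\varepsilon2G_1(Lh),\qquad G(L')\ge G(L)-\tfrac\varepsilon2G(L(1-h)).$$

Subtracting and applying (6) gives

$$(1-\tfrac\varepsilon4)D(y+w)\le(1-\tfrac\varepsilon2)D(y)+\tfrac\varepsilon2Q_{n_1}D(y),$$

which implies (iii). $\square$

**Lemma 4.** *For every $0<\tau<e^{-C}$ there is a constant $A$ with the following property. For any contract, if $q$ is optimal at unit cost $c$, then*

$$u(q-j)\le A\tau^{-j}c\qquad(1\le j\le q).$$

*Proof.* Let $\Omega_B=\{s:\max_xp_x(s)\le B\min_xp_x(s)\}$. Let $\rho_B$ be the minimum of $\int_{\Omega_B}\prod_xp_x^{\nu(x)}$ over the closed simplex. The omitted part of the integral is at most $\sum_x\int_{\Omega\setminus\Omega_B}p_x$, so $\rho_B\to e^{-C}$ as $B\to\infty$. Fix $B$ and $\gamma\in(0,1)$ such that $\gamma^2\rho_B>\tau$.

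We first bound

$$I_j=\int_{\Omega_B^j}\min_xp_x(z)\,dz$$

by a standard change of measure (compare Mishra et al., 2023). Let $\nu$ attain $\rho_B$, and put $g=\prod_xp_x^{\nu(x)}$ on $\Omega_B$. The functions $\ln(p_x/g)$ are bounded there. Differentiating from $\nu$ towards each vertex of the simplex gives

$$\int_{\Omega_B}g\ln(p_x/g)\ge0\qquad(x\in X).$$

Draw $z_1,\dots,z_j$ independently from $g/\rho_B$. For large $j$, the law of large numbers shows that, with probability at least $1/2$, we have $p_x(z)\ge\gamma^j\prod_i g(z_i)$ for all $x$. Thus $I_j\ge(\gamma\rho_B)^j/2$ for large $j$. Since every $I_j$ is positive, there is a $b>0$ such that $I_j\ge b(\gamma\rho_B)^j$ for all $j\ge1$.

Now fix $z\in\Omega_B^j$, and let

$$h(x)=\gamma^j\,\frac{\min_{x'}p_{x'}(z)}{p_x(z)}.$$

The function $h^{1/j}$ takes values in $[\gamma/B,\gamma]$. By Lemma 3(i), $h$ is therefore a $jn$-coin, with $n$ independent of $j$ and $z$. Apply Lemma 3(ii) at the point $y+\Lambda(z)$. The vector $\Lambda(z)+\ln h$ is constant, so homogeneity gives

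$$\gamma^j\min_xp_x(z)\,D(y)\le p_{x_1}(z)\,Q_{jn}D(y+\Lambda(z)).$$

Integrating over $z$ yields $\gamma^jI_jD\le T^jQ_{jn}D$. Finally, apply $T^{q-j}$, evaluate at $0$ and use (5):

$$b(\gamma^2\rho_B)^j\,u(q-j)\le(jn+1)c.$$

The lemma follows because $\gamma^2\rho_B>\tau$. $\square$

An exact threshold requires us to remove the constant $A$ when $j=1$. For this we use the one variable case of Pólya's theorem (Hardy et al., 1952, Section 2.24): if a real polynomial in $\zeta$ is positive on $[0,\infty)$, then its product with $(1+\zeta)^l$ has non-negative coefficients for some $l\ge1$. We extract the factors $1+T$ by adapting a decomposition used in proofs of the zero–two law (Foguel, 1976).

**Lemma 5.** *Suppose that the model is aperiodic, and let $0<\tau<e^{-C}$. There is a $q_0\ge1$ with the following property. For any contract, if $q\ge q_0$ is optimal at unit cost $c$, then $u(q-1)<c/\tau$.*

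*Proof.* Scale the contract so that $c=1$. Choose $\tau<\sigma<\sigma'<e^{-C}$, and let $A$ be the constant of Lemma 4 for $\sigma'$. Fix $j\ge2$ so large that

$$\sigma^{-1}+A\sigma^{j-1}(\sigma')^{-j}<\tau^{-1}.\tag{7}$$

Let $F(\zeta)=\sigma^{-1}\zeta^j+\sigma^{j-1}$. Considering $\zeta\ge\sigma$ and $\zeta<\sigma$ separately shows that $F(\zeta)>\zeta^{j-1}$ on $[0,\infty)$. Hence we can fix $l\ge1$ such that, as measures,

$$(1+T)^lT^{j-1}\le(1+T)^lF(T).\tag{8}$$

*Step 1: an approximate factor $1+T$.* Let $\varepsilon\in(0,1]$, to be chosen below, and put $J=1+\varepsilon Q_{n_1}$. Apply aperiodicity with $\eta=\varepsilon/(16l)$. This gives measures $M_0\le T^r$ and $M_1\le T^{r+1}$ of equal mass $\mu>0$, both supported within distance $\eta$ of a point $w_0$. Define

$$Z=\tfrac12(M_1+M_0T)\le T^{r+1},\qquad Z_*=\tfrac12\mu\,\delta_{w_0}(1+T),$$

where $\delta_{w_0}$ is the unit mass at $w_0$.

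Each measure $M_0^iM_1^{l-i}$ has mass $\mu^l$ and is supported within $\varepsilon/16$ of $lw_0$. Expanding the powers and applying Lemma 3(iii) in both directions gives

$$Z^lD\le JZ_*^lD,\qquad Z_*^lD\le JZ^lD.$$

Together with (8), these imply

$$Z^lT^{j-1}D\le JZ_*^lT^{j-1}D\le JZ_*^lF(T)D\le J^2Z^lF(T)D.\tag{9}$$

*Step 2: splitting the sample.* For $q\ge j$, write $q-j=(r+1)d+r'$ with $0\le r'\le r$. Put $R=T^{r+1}-Z\ge0$, and expand

$$T^{(r+1)d}=\sum_{i=0}^d\binom di Z^iR^{d-i}.$$

Let $E$ be the sum of the terms with $i<l$. Every other term has a factor $Z^l$, so (9) applies to it. Consequently,

$$T^{q-1}D\le J^2T^{q-j}F(T)D+ET^{r'+j-1}D.\tag{10}$$

*Step 3: bounding the remainder.* Put $\xi=\|w_0\|+\eta$. For $\|w\|\le\xi$, the function $h=e^{-w-\xi}/2$ takes values in $[e^{-2\xi}/2,1/2]$. By Lemma 3(i) and (ii), there is an $n$ such that

$$D(y)\le2e^\xi Q_nD(y+w)$$

for all such $w$. Integrating against $M_1\le2Z$ gives $D\le b'Q_nZD$, where $b'=4e^\xi/\mu$.

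Moreover, the identity $\binom di=\frac{i+1}{d+1}\binom{d+1}{i+1}$ implies that

$$EZ\le\frac{l}{d+1}\,T^{(r+1)(d+1)}.$$

Combining these two bounds with (5), we obtain

$$ET^{r'+j-1}D(0)\le\frac{b'l}{d+1}\,Q_nT^{q+r}D(0)\le\frac{b'l(r+n+1)}{d+1}.$$

*Step 4: choosing the constants.* At $y=0$, the first term on the right of (10) equals

$$\sigma^{-1}u(q)+\sigma^{j-1}u(q-j)+(2\varepsilon Q_{n_1}+\varepsilon^2Q_{n_1}^2)T^{q-j}F(T)D(0).$$

The last summand involves only the numbers $u(q+i)$ with $-j\le i\le2n_1$. By (5) and Lemma 4, it is at most $\varepsilon K$, where $K$ does not depend on $\varepsilon$, $q$ or the contract. Thus

$$u(q-1)\le\sigma^{-1}+A\sigma^{j-1}(\sigma')^{-j}+\varepsilon K+\frac{b'l(r+n+1)}{d+1}.$$

By (7), we can choose $\varepsilon$ so that the first three terms sum to less than $\tau^{-1}$. This fixes $r$, $n$ and $b'$ independently of the contract. The last term then tends to zero as $q\to\infty$. $\square$

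### 5.2. Lower Bounds for All Two-Stage Mechanisms

Both bounds use the same two cost profiles. Agent 2 has unit cost $c_-$ and capacity $\lfloor n_0/2\rfloor$. Agent 1 has unlimited capacity and unit cost either $c_l$ or $c_h$, where $c_-<c_l<c_h<c_+$. Any other agents have unlimited capacity and unit cost $c_+$.

A cheapest allocation fills the capacity of agent 2 and gives the rest to agent 1. Hence, at both profiles, overshoot at most $k$ forces

$$q\le a_1\le q+k,\qquad\text{where }q=\lceil n_0/2\rceil.\tag{11}$$

Fix an incentive compatible mechanism that satisfies (11), and let the other agents be honest. Each of agent 1's two bids, together with an assignment of positive probability, determines a contract. This is because the assignment is independent of $x_0$, and agent 1's observations are independent of everything else given $x_0$. Each bid thus induces a lottery over finitely many contracts. We denote the corresponding expectations by $\mathbb E_l$ and $\mathbb E_h$.

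Put $U_V(c)=\sup_n\,(V(n)-cn)$, and let $\overline U_l$ and $\overline U_h$ be the honest utilities of the two types. After a truthful bid, the agent cannot gain by changing its sample size or its report. Its assignment is therefore optimal at its own unit cost, and

$$\overline U_l=\mathbb E_lU_V(c_l),\qquad\overline U_h=\mathbb E_hU_V(c_h).\tag{12}$$

Nor can it gain by making the other bid and then choosing its sample size and report freely. Hence

$$\overline U_l\ge\mathbb E_hU_V(c_l),\qquad\overline U_h\ge\mathbb E_lU_V(c_h).\tag{13}$$

**Theorem 3.** *Suppose that the model is discrete and aperiodic, and that $H>e^{(k+1)C}$. For all sufficiently large $n_0$, no incentive compatible two-stage mechanism has overshoot at most $k$.*

*Proof.* Choose $\tau<e^{-C}$, $c_l$ and $c_h$ such that

$$k+1<\log_{1/\tau}(c_h/c_l)<k+2.$$

Take $n_0$ so large that $q\ge q_0$, with $q_0$ from Lemma 5, and suppose that such a mechanism exists.

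By (12) and (13), every contract in either lottery has $U_V(c_l)<\infty$. An optimal sample size $n_V(c)$ therefore exists for each $c>c_l$. The function $U_V$ is convex and continuous on $[c_l,c_h]$, with subgradient $-n_V(c)$. It follows that

$$U_V(c_l)-U_V(c_h)=\int_{c_l}^{c_h}n_V(c)\,dc.\tag{14}$$

Let $n$ be optimal at $c$, and let $n'$ be optimal at $c'>c$. Adding the two optimality inequalities gives $n'\le n$. If in addition $n\ge q_0$ and $c'\ge c/\tau$, then $n'\le n-1$. Indeed, $n'=n$ would require $u(n-1)\ge c'$, contrary to Lemma 5.

We apply this repeatedly, starting from (11). For a contract in the high cost lottery and $c\in(c_l,c_h)$, lowering the cost from $c_h$ gives

$$n_V(c)\ge g_h(c):=q+\lfloor\log_{1/\tau}(c_h/c)\rfloor.$$

For a contract in the low cost lottery, raising the cost from $c_l$ gives

$$n_V(c)\le g_l(c):=q+k-\lfloor\log_{1/\tau}(c/c_l)\rfloor.$$

The second bound remains valid if the sample size falls below $q_0$ along the way, because $g_l\ge q-1\ge q_0-1$.

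The two logarithms sum to more than $k+1$, so their integer parts sum to at least $k$. When $c$ is close to $c_l$, the integer parts sum to $k+1$. Hence $\int g_h>\int g_l$. However, (12)–(14) give

$$\int_{c_l}^{c_h}g_h\,dc\le\overline U_l-\overline U_h\le\int_{c_l}^{c_h}g_l\,dc,$$

which is a contradiction. $\square$

**Theorem 4.** *Consider any discrete model, let $0<\tau<e^{-C}$, and let $A$ be the constant of Lemma 4. If, for some $n_0\ge1$, an incentive compatible two-stage mechanism has overshoot at most $k$, then*

$$H\le\Gamma:=A\sum_{j=1}^{k+1}\tau^{-j}.$$

*Proof.* The low cost type can copy the behaviour of the high cost type exactly. By (11),

$$\overline U_l\ge\overline U_h+(c_h-c_l)q.$$

The high cost type can bid $c_l$ and then make only $q-1$ observations. In each resulting contract, Lemma 4 gives $V(a_1)-V(q-1)\le\Gamma c_l$. Therefore

$$\overline U_h\ge\overline U_l+c_lq-\Gamma c_l-c_h(q-1).$$

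Adding the two inequalities gives $c_h\le\Gamma c_l$. Now let $c_l\downarrow c_-$ and $c_h\uparrow c_+$. $\square$

Combining these bounds with Section 4 gives our main result.

**Corollary 1.** *Fix a discrete model, and let $k^*(H,n_0)$ be the least overshoot of an incentive compatible two-stage mechanism.*

*(i) If the model is aperiodic and $\ln H/C$ is not an integer, then for all sufficiently large $n_0$,*

$$k^*(H,n_0)=\left\lfloor\frac{\ln H}{C}\right\rfloor.$$

*(ii) In every case, $k^*(H,n_0)=(1+o(1))\ln H/C$ as $H\to\infty$, uniformly in $n_0$.*

*Proof.* Theorems 1 and 2 give $k^*\le\lfloor\ln H/C\rfloor$. Theorem 3 excludes every smaller value in (i). Theorem 4 gives $k^*\ge\ln H/\ln(1/\tau)-O_\tau(1)$, and (ii) follows on letting $\tau\uparrow e^{-C}$. $\square$

### 5.3. Discussion

The lower bounds use only linear costs and make no appeal to individual rationality. Thus neither non-crossing costs nor unlimited penalties would allow the centre to improve on Mechanism 1.

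In the example of Section 1, the inconclusive probe makes the model aperiodic, and symmetry and convexity give $e^{-C}=0.36$. For large samples, the least overshoot is zero if $H<25/9$, and one if $25/9<H<(25/9)^2$.

Lemma 5 does need aperiodicity. Take two equally likely outcomes, a binary probe that errs with probability $\omega\in(0,1/2)$, and a unit reward for a correct guess. Then

$$u(2i)=\binom{2i}{i}\bigl(\omega(1-\omega)\bigr)^i\left(\tfrac12-\omega\right),\qquad u(2i+1)=0.$$

Every odd $q$ is optimal at $c=u(q+1)/2$. Since $e^{-2C}=4\omega(1-\omega)$, we have $u(q-1)>2e^{2C}c$.

## 6. A Mechanism for a Centre that Never Observes the Outcome

### 6.1. Evaluating an Estimate against the Fused Reports

We now replace the score by an unbiased estimate of it, computed from the other agents' reports. In a discrete model, let $m$ be the least integer for which the densities $p_x(z)$ on $\Omega^m$ are linearly independent. In the Gaussian model, let $m=1$.

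In a discrete model we always have $m\le|X|-1$. To see this, fix $x$. For each $x'\ne x$, choose a bounded statistic of one observation with mean $1$ under $p_x$ and mean $0$ under $p_{x'}$. The product of these statistics, applied to separate observations, has mean $1$ under $x$ and mean $0$ under every other outcome. In particular, $m=1$ when there are two outcomes.

**Lemma 6.** *Suppose that the model is discrete or Gaussian, and that the agents other than $i$ honestly report estimates based on a known total of $n\ge m$ observations. There is a modified score $\widetilde S$, depending only on agent $i$'s report and their fused estimate, whose expectation given $x_0$ and that report is the score $S$.*

*Proof.* In a discrete model, write the fused estimate as a probability vector $\psi$, and put $\Sigma=\mathbb E[\psi\psi^\top]$. The densities $p_x(z)$ remain linearly independent on $\Omega^n$, as one sees by integrating out the extra observations. No non-zero linear function of $\psi$ can therefore vanish almost surely, and so $\Sigma$ is invertible.

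Let $e_x$ be the unit vector of outcome $x$. Then

$$\pi(x)\,\mathbb E[\psi\mid x_0=x]=\mathbb E[\psi\,\psi(x)]=\Sigma e_x.$$

Consequently $W=\operatorname{diag}(\pi)\Sigma^{-1}\psi$ has conditional mean $e_{x_0}$. It is also independent of agent $i$'s report given $x_0$. We may thus take

$$\widetilde S=\sum_xW(x)\,S(x;\widehat f_i).$$

In the Gaussian model, the fused mean $\bar x$ equals $x_0$ plus independent normal noise of precision $\bar\theta=n\theta_1$. Hence

$$\mathbb E[\cosh(t(\bar x-\widehat x))\mid x_0]=e^{t^2/(2\bar\theta)}\cosh(t(x_0-\widehat x))$$

for all fixed $t$ and $\widehat x$. We may thus take $\widetilde S=e^{-\lambda^2\widehat\theta^2/(2\bar\theta)}S(\bar x;\widehat x,\widehat\theta)$. $\square$

### 6.2. The Mechanism

Let $n_0>m$. We say that an allocation *respects the quota* if $a_j\le n_0-m$ for every $j$.

---

**Mechanism 2.** The mechanism for an unobserved outcome.

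1. **First Stage**

   1.1 The centre runs the first stage of Mechanism 1, restricting every minimisation to allocations that respect the quota.

   1.2 If $|a|<n_0$, it cancels the purchase and pays nothing.

2. **Second Stage**

   2.1 The centre runs the second stage of Mechanism 1, with $\widetilde S$ in place of $S$.

---

If the purchase goes ahead, then $|a|-a_i\ge m$ for every $i$, so Lemma 6 applies.

### 6.3. Economic Properties of the Mechanism

**Theorem 5.** *Let the model be discrete or Gaussian, with $H<e^{(k+1)C}$ and $\sum_j\min(\kappa_j,n_0-m)\ge n_0$. Suppose that one of the following holds:*

*(a) $k=0$.*

*(b) Some unrestricted minimiser of $\Phi(a)=\alpha\rho^{|a|}+\sum_jc_j(a_j)$ respects the quota. This is automatic if every capacity is at most $n_0-m$.*

*Then honesty is a Nash equilibrium of Mechanism 2 and is individually rational. The allocation satisfies $n_0\le|a|\le n_0+k$, and it is cheapest among allocations with that total that respect the quota. In case (b), it is cheapest among all allocations with that total.*

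*Proof.* The bounds on the total, and optimality under the quota, follow from Theorem 2 applied to the capacities $\min(\kappa_j,n_0-m)$. In case (b) the restricted and unrestricted minima coincide, which gives the last statement.

Let $\Phi^*$ be the restricted minimum, and let all agents other than $i$ be honest. If agent $i$ is also honest, the purchase goes ahead. As in Theorem 1, now using Lemma 6, it obtains $\widehat\Phi_{-i}-\Phi^*\ge0$.

A deviation that causes cancellation, or leads to $a_i=0$, yields at most zero. By Lemma 6 and the equality in (4), any other deviation with $n$ observations yields at most $\widehat\Phi_{-i}-\Phi(n,a_{-i})$. It remains to show that $\Phi(n,a_{-i})\ge\Phi^*$.

This is immediate if $n\le n_0-m$, and also in case (b). In case (a) with $n>n_0-m$, reduce $n$ one observation at a time to $n_0-m$. Since $|a|-a_i\ge m$, each step starts from a total greater than $n_0$. By (3), each step lowers $\Phi$. The final allocation respects the quota, which completes the proof. $\square$

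### 6.4. Discussion

When $m=1$ and $k=0$, the quota excludes only allocations in which one agent does all the work. No mechanism without access to the outcome can implement these, since that agent's payment would not depend on whether it had observed anything (see also Chen et al., 2025). Mechanism 2 is therefore efficient among all implementable allocations. This covers the Gaussian model for every $H$, and models with two outcomes for $H<e^C$.

Furthermore, the cheapest allocations used in Section 5.2 respect the quota when $n_0$ is large. The threshold of Theorem 3 therefore applies here too.

Finally, Gaussian precision may be continuous, with costs whose difference quotients lie in $[c_-,c_+]$ up to capacity. For a required precision $\theta_0$, use the loss $\alpha e^{-\lambda^2|a|/2}$ and choose $\alpha$ so that its slope at $\theta_0$ is $-c_+$. Theorem 1 is unchanged. Given enough capacity, the argument of Theorem 2 places the total in

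$$[\theta_0,\ \theta_0+2\lambda^{-2}\ln H],$$

which can be made arbitrarily narrow. If every capacity is below $\theta_0$, the outcome is again unnecessary. The centre drops the quota and cancels unless at least two agents are selected, and the proof of case (b) applies.

## 7. Related Work

The closest work is that of Papakonstantinou et al. (2011), from whom we take the problem, the two-stage format and the idea of scoring against a fused estimate. Cai et al. (2015) and Chen et al. (2025) obtain optimal effort without observing the outcome, but both assume that the agents' cost or effort functions are public. Wu (2024) characterises when cutoff payments are optimal for a single agent with known costs.

Among papers with private costs, Osband (1989) studies incentives for forecasters under a quadratic loss. Braverman and Oshri (2014) and Papakonstantinou and Bogetoft (2017) combine auctions with payments that depend on the result, in order to select a single supplier. Cummings et al. (2015) meet a variance target with a VCG mechanism, taking the purchased variance to be delivered. More recently, Hu et al. (2026) obtain approximate truthfulness when data quality is private but fixed, and Wang (2026) screens a researcher whose experiment is contractible. In our setting, several agents choose hidden sample sizes that must add up to a prescribed total.

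Several of our ingredients are standard. Theorem 1 is the argument of Vickrey (1961), Clarke (1971) and Groves (1973), applied to a known scoring rule. Lemma 6 follows the unbiased surrogate approach of Natarajan et al. (2013) and Liu et al. (2020). Our contribution is to show that this choice of rule controls the total sample size and, above all, that it does so optimally in the sense of Corollary 1. We are not aware of an earlier threshold of this kind.

In statistics, Mishra et al. (2023) identify $C$ as the optimal error exponent for excluding one of finitely many hypotheses. Moscarini and Smith (2002) use the Hellinger transform to show that, in a fixed finite decision problem, the demand for observations grows logarithmically as their price falls. A result for a fixed problem does not constrain a designer who changes the problem with the sample size. Lemmas 4 and 5 supply the uniformity that is needed.

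## 8. Conclusions and Future Work

We have shown that costly discrete estimates can be elicited truthfully from agents with private capacities and crossing, non-convex costs. When marginal costs lie in a known range of ratio $H$, efficiency is attainable for $H<e^C$. For aperiodic discrete models and large samples, no incentive compatible two-stage mechanism attains it for $H>e^C$. Away from the boundary cases, the least overshoot is then exactly $\lfloor\ln H/C\rfloor$. Under the conditions of Theorem 5, the outcome need not be observed.

Three limitations suggest further work. First, for discrete models that are not aperiodic we determine the overshoot only asymptotically. Second, our agents fix their sample size in advance, and allowing them to stop in response to their observations may change the threshold. Third, individual rationality holds only in expectation, and payments can be negative and highly variable. It would be useful to know how much of the guarantee survives when agents are risk averse.
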